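\documentclass[12pt]{article}

\usepackage{times}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\AF}{\mathit{AF}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\Comp}{\mathit{Comp}}
\newcommand{\Pref}{\mathit{Pref}}
\newcommand{\Semi}{\mathit{Semi}}
\newcommand{\Spec}{\mathit{Spec}}
\newcommand{\CR}{\mathrm{CR}}
\newcommand{\NTIME}{\mathrm{NTIME}}
\newcommand{\myin}{\mathtt{in}}
\newcommand{\myout}{\mathtt{out}}
\newcommand{\myundec}{\mathtt{undec}}
\newcommand{\Zt}{\mathsf{Z}}
\newcommand{\Nt}{\mathsf{N}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\begin{document}

\title{Prescribing the Group Sizes at Which\\ Argument Labellings Can Be Aggregated}
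\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The impossibility theorems of Awad, Booth, Tohm\'e and Rahwan for aggregating argument labellings assume that the number of agents is even or a multiple of three. We ask how complicated the dependence on group size can be. The \emph{spectrum} of an argumentation framework is the set of group sizes that admit an anonymous, independent and unanimous operator with rational outcomes. Suppose that agents submit preferred (or semi-stable) labellings and that the outcome must be complete. We show that every non-empty set of positive integers that is closed under taking divisors and lies in NP is the spectrum of a finite framework. In one framework, for instance, two or more agents can aggregate their judgments exactly when their number is prime. Closure under divisors is necessary, and we give an exact logical description of all spectra. It follows that existence of an operator for all group sizes is undecidable, and that for one fixed framework, existence for a size given in binary is NEXP-complete. The same results hold when agents submit complete labellings and one or more of the five parts of collective rationality are dropped, provided that outcomes remain conflict-free and every rejected argument keeps an accepted defeater.
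\end{abstract}

\section{Introduction}\label{sec:intro}

An argumentation framework in the sense of Dung \cite{dung} is a directed graph that records which arguments defeat which. A position in the debate is a labelling of the arguments as accepted ($\myin$), rejected ($\myout$) or undecided ($\myundec$) \cite{cg}. A framework usually supports several reasonable positions, so a group that has to adopt one of them faces an aggregation problem.

Awad, Booth, Tohm\'e and Rahwan \cite{abtr}, extending \cite{rt}, proved four impossibility theorems for this problem. Each assumes \emph{Anonymity} and a form of \emph{Systematicity}, and each has an arithmetic hypothesis: the number of agents is even, or it is divisible by three. They also proposed two ways around the impossibility. One is to hold the agents to a stricter semantics, such as the preferred semantics, while the outcome need only be complete. The other is to split \emph{Collective Rationality} into five parts and to ask for only some of them. They tested both on argument-wise plurality voting. Other operators can do better, as the next example shows.

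\begin{example}[Two Alibis]\label{ex:alibi}
Two incompatible alibis $a$ and $b$ defeat each other, and both defeat an accusation $c$. This is the framework of \cite[Theorem 3]{abtr}, which rules out systematic aggregation for groups of even size. Its preferred labellings are $L_a$ and $L_b$, each accepting one alibi and rejecting the other two arguments. Suppose that agents submit these, and that the group adopts $L_a$ if everyone submits it and $L_b$ otherwise. This operator treats the alibis differently. However, it is anonymous and unanimous, it decides each argument from the votes on that argument alone, and it works for every group size.
\end{example}

One might expect that, for operators of this kind, group size matters at most through parity or some similar condition. This leads to our question.

\begin{quote}
\emph{For a fixed argumentation framework, consider the set of group sizes at which anonymous, independent, unanimous and rational aggregation is possible. Which sets can occur?}
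\end{quote}

We call this set the \emph{spectrum} of the framework. There is one evident restriction. An operator for $n$ agents gives one for any divisor $d$ of $n$, by counting each vote $n/d$ times. We show that along the two routes proposed in \cite{abtr} there is no further restriction, apart from a bound on computational complexity.

The paper makes three contributions. First, suppose that agents submit preferred or semi-stable labellings and that the outcome must be complete. For every non-empty divisor-closed set $S$ that can be recognised in nondeterministic time $O(2^{\ell/5})$ on $\ell$-bit numbers, we construct a finite framework with spectrum exactly $S$ (Theorem \ref{thm:main}). Conversely, every spectrum is divisor-closed and can be recognised in nondeterministic time $2^{O(\ell)}$. The two bounds differ only in the constant in the exponent, and both come from an exact logical description of the spectra (Theorem \ref{thm:exact}).

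Second, we let agents submit any complete labelling, and we settle all fifteen ways of dropping some parts of \emph{Collective Rationality} while retaining conflict-freeness. In eight of them every framework admits an operator for every group size. The other seven give exactly the same class of spectra as above. The case in which the outcome must be admissible is among these seven.

Third, we derive limits on any theory of possibility in these nine settings. No algorithm recognises the frameworks that admit an operator for all group sizes. The first size at which aggregation fails has no computable bound in terms of the number of arguments. Finally, there is a single framework whose spectrum is NEXP-complete.

Sections \ref{sec:background} and \ref{sec:postulates} give the background and the postulates. The construction has three stages: from machines to conditions on integers (Section \ref{sec:arith}), from those to conditions on vote counts (Section \ref{sec:clause}), and from those to frameworks (Section \ref{sec:af}). Section \ref{sec:main} proves the main results, and Section \ref{sec:discussion} discusses related work.

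\section{Background}\label{sec:background}

\begin{definition}[Framework and labelling \cite{dung,cg}]
An \emph{argumentation framework} is a pair $\AF=\langle\calA,\rightharpoonup\rangle$ consisting of a finite set of arguments and a binary relation on it. If $b\rightharpoonup a$, then $b$ is a \emph{defeater} of $a$. A \emph{labelling} is a map from $\calA$ to $\Lambda=\{\myin,\myundec,\myout\}$.
\end{definition}

Throughout, we identify $\myin$, $\myundec$ and $\myout$ with the numbers $1$, $0$ and $-1$, respectively. We state completeness in the five-part form of \cite[Section 7]{abtr}.

\begin{definition}[Complete labelling]
A labelling is \emph{complete} if it satisfies the following conditions, the set of which we denote by $\CR$.
\begin{description}
\item[IN-CR1] No $\myin$ argument has an $\myin$ defeater (conflict-freeness).
\item[IN-CR2] No $\myin$ argument has an $\myundec$ defeater.
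\item[OUT-CR] Every $\myout$ argument has an $\myin$ defeater.
\item[UNDEC-CR1] No $\myundec$ argument has an $\myin$ defeater.
\item[UNDEC-CR2] Every $\myundec$ argument has an $\myundec$ defeater.
\end{description}
\end{definition}

A labelling that satisfies the first three conditions is \emph{admissible}. A complete labelling is \emph{preferred} if its set of $\myin$ arguments is inclusion-maximal among complete labellings, and \emph{semi-stable} if its set of $\myundec$ arguments is inclusion-minimal among them. With the obvious notation, $\emptyset\neq\Semi(\AF)\subseteq\Pref(\AF)\subseteq\Comp(\AF)$ \cite{cg}.

We write $[n]=\{1,\ldots,n\}$. A set of positive integers is \emph{divisor-closed} if it contains all positive divisors of its members. When such a set is placed in a complexity class, numbers are written in binary and $\ell$ denotes their length. Recall that $\mathrm{NE}=\bigcup_c\NTIME(2^{c\ell})$ and that $\mathrm{NP}\subseteq\NTIME(2^{\ell/5})$.

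\section{Good Operators and Their Spectra}\label{sec:postulates}

A \emph{regime} is a pair $(\sigma,Q)$ with $\sigma\in\{\Comp,\Pref,\Semi\}$ and $Q\subseteq\CR$. The members of $\sigma(\AF)$ are the \emph{ballots}. An \emph{operator} for $n$ agents assigns a labelling $F(\calL)$ to every profile $\calL=(L_1,\ldots,L_n)$ of ballots. Thus \emph{Universal Domain}, relative to $\sigma$, is part of the definition. The \emph{column} of an argument $a$ in $\calL$ is $(L_1(a),\ldots,L_n(a))$. We use four postulates from \cite{abtr}.

\begin{quote}
{\bf Anonymity} Reordering a profile does not change the outcome.

{\bf Independence} The collective label of each argument is a function of its column.

{\bf Unanimity} $F(L,\ldots,L)=L$ for every ballot $L$.

{\bf Supportiveness} The collective label of each argument occurs in its column.
\end{quote}

\begin{definition}[Spectrum]
An operator is \emph{good} for $(\sigma,Q)$ if it satisfies Anonymity, Independence and Unanimity, and all its outcomes satisfy $Q$. The \emph{spectrum} $\Spec_{\sigma,Q}(\AF)$ is the set of $n\geq1$ for which a good operator for $n$ agents exists.
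\end{definition}

Under a good operator, the collective label of $a$ depends only on how often each label occurs in the column of $a$ \cite[Proposition 1]{abtr}. If that column is constant, the collective label is its common value, as one sees by comparing $\calL$ with $(L_1,\ldots,L_1)$.

One part of $\CR$ is needed for any impossibility at all. The operator below is a small variation on the sceptical initial operator of Caminada and Pigozzi \cite{cp}.

\begin{proposition}\label{prop:noout}
If $Q$ omits OUT-CR, then $\Spec_{\sigma,Q}(\AF)$ contains all positive integers, for every $\sigma$ and $\AF$.
\end{proposition}
\begin{proof}
Label an argument $\myundec$ if some agent does. Otherwise label it $\myout$ if some agent does, and otherwise $\myin$. A collectively accepted argument is accepted by all agents, so its defeaters are rejected by all agents. This gives IN-CR1 and IN-CR2. A collectively undecided argument is undecided for some agent. That agent accepts none of its defeaters and leaves one of them undecided, which gives UNDEC-CR1 and UNDEC-CR2.
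\end{proof}

\begin{definition}[Gap regimes]
The nine \emph{gap regimes} are $(\Pref,\CR)$, $(\Semi,\CR)$, and the seven regimes $(\Comp,Q)$ with $\{\text{IN-CR1},\text{OUT-CR}\}\subseteq Q\subsetneq\CR$.
\end{definition}

In each of them the agents are held to a higher standard than the group. The first two are settings of \cite[Section 8.2]{abtr}. The other seven are the proper weakenings of $\CR$ that retain conflict-freeness and are not covered by Proposition \ref{prop:noout}.

\section{Arithmetic Systems}\label{sec:arith}

Up to order, a column of $n$ labels is described by two integers. A good operator is therefore a family of colourings of pairs of integers, subject to additive constraints. We now study such constraints in their own right.

\subsection{Plane Systems}

\begin{definition}[Plane system]
A \emph{plane system} $\Theta$ consists of finitely many binary predicate symbols and finitely many \emph{conditions}. A condition has variables $x_1,\ldots,x_k$, a set of equations of the forms $x_i+x_j=x_l$ and $x_i=n$, and a Boolean formula $\varphi$ built from one or more atoms $P(x_i,x_j)$.

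An \emph{instance} of the condition at $n$ is a tuple in $[n]^k$ that satisfies the equations and has $x_i<x_j$ for every atom $P(x_i,x_j)$ of $\varphi$. A \emph{solution} at $n$ interprets the predicates as subsets of $\{(x,y):1\leq x<y\leq n\}$ so that the formula of every condition is true at all its instances. We write $\Spec(\Theta)$ for the set of $n\geq 1$ at which there is a solution.
\end{definition}

We use three abbreviations. Sums may appear as terms and in equations: we introduce a variable for each partial sum, and identify variables that are required to be equal. Note that \emph{a tuple is then an instance only if all its sums are at most $n$}. An inequality $a\leq b$ may appear among the equations: we split the condition into one with $a=b$ and one with $a+e=b$, for a new variable $e$. Finally, we may use unknown functions with values in a finite set, which we call \emph{colourings}. A colouring is coded by several predicates, through a fixed surjection from tuples of truth values onto the colours.

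\begin{lemma}\label{lem:upper}
For every regime $(\sigma,Q)$ and framework $\AF$, there is a plane system $\Theta$ with $\Spec(\Theta)=\Spec_{\sigma,Q}(\AF)$.
\end{lemma}
\begin{proof}
Suppose that a column uses exactly the labels in $\Lambda'\subseteq\Lambda$, where $|\Lambda'|\geq2$. Let $x$ count the entries equal to the least member of $\Lambda'$, and let $y$ count those equal to one of its two least members. Then $1\leq x<y\leq n$, and $(\Lambda',x,y)$ determines the column up to order. Take a $\Lambda$-valued colouring $I_{a,\Lambda'}(x,y)$ for each argument $a$ and each such $\Lambda'$.

For each set $B$ of at least two ballots, form a condition with variables $x_L$ ($L\in B$) and the equation $\sum_L x_L=n$. Its instances describe the profiles that use exactly the ballots in $B$. Give an argument $a$ its common label if the ballots in $B$ agree on it. Otherwise give it the label $I_{a,\Lambda'}(x,y)$, where $\Lambda'=\{L(a):L\in B\}$ and $x,y$ are the appropriate sums of the $x_L$. The formula says that the resulting labelling satisfies $Q$. The second case occurs for some $a$, so the formula can be written with at least one atom.

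A good operator gives a solution, with arbitrary colours for columns that never arise. Conversely, a solution defines a good operator, since on the remaining profiles $(L,\ldots,L)$ the outcome is the complete labelling $L$.
\end{proof}

\begin{lemma}\label{lem:necessary}
For every plane system $\Theta$, the set $\Spec(\Theta)$ contains $1$, is divisor-closed, and lies in $\mathrm{NE}$.
\end{lemma}
\begin{proof}
There are no instances at $n=1$. If $n=cd$, multiplication by $c$ sends instances at $d$ to instances at $n$. Hence a solution at $n$ gives one at $d$ by $P'(x,y)\Leftrightarrow P(cx,cy)$. Finally, a solution has $O(n^2)$ bits and can be checked in time polynomial in $n$.
\end{proof}

\subsection{Recovering a Unit}

A plane system cannot name the number $1$, because its conditions are invariant under scaling. In voting terms, no constraint can refer to a single agent. This is the obstacle to simulating a computation, which has to move from one cell to the next. We get around it by treating \emph{every} proper divisor of $n$ as a unit, and by using the first coordinate to record which unit is in use.

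\begin{definition}[Line system]
A \emph{line system} $\Psi$ is defined like a plane system, with the following changes. The size is called $d$ and is at least $2$. Variables $y_i$ range over $[d]$, and equations $y_i=1$ are also allowed. Predicates are unary and are interpreted as subsets of $\{2,\ldots,d\}$. An instance must have $y_i>1$ for every atom $P(y_i)$.
\end{definition}

\begin{lemma}\label{lem:lift}
From a line system $\Psi$ one can compute a plane system $\Theta$ such that $n\in\Spec(\Theta)$ if and only if $\Psi$ has a solution at every divisor $d\geq2$ of $n$.
\end{lemma}
\begin{proof}
The system $\Theta$ has a binary version of each predicate of $\Psi$, and a new predicate $M$ with the two conditions
\[
M(x,x+x),\qquad M(x,y)\rightarrow M(x,y+x).
\]
Consider a condition of $\Psi$ with variables $y_1,\ldots,y_k$. Let $J\subseteq[k]$ contain every $i$ for which $y_i=1$ is an equation, and no $i$ for which $y_i$ occurs in an atom. For each such $J$ we add a condition to $\Theta$, as follows. Delete the equations $y_i=1$, substitute one new variable $x$ for all $y_i$ with $i\in J$, replace $d$ by $n$, and replace each atom $P(y_i)$ by $P(x,y_i)$. If this turns the formula into $\varphi'$, the new formula is
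\begin{equation}\label{eq:lift}
\Big(M(x,n)\wedge\bigwedge_{i\notin J}M(x,y_i)\Big)\rightarrow\varphi'.
\end{equation}

Suppose that $\Theta$ has a solution at $n=xd$, where $d\geq2$. Then $M(x,jx)$ holds for $2\leq j\leq d$. Given an instance of a condition of $\Psi$ at $d$, take $J=\{i:y_i=1\}$ and multiply the instance by $x$. The result is an instance of \eqref{eq:lift} with a true premise. Hence the sets $\{j:P(x,jx)\}$ solve $\Psi$ at $d$.

Conversely, fix a solution of $\Psi$ at each divisor $d\geq2$ of $n$. Let $M(x,y)$ mean that $x$ divides $y$. For a proper divisor $x$ of $n$, let $P(x,jx)$ have the truth value of $P(j)$ in the solution at $n/x$, and make $P$ false at all other pairs. If the premise of an instance of \eqref{eq:lift} is true, then dividing by $x$ gives an instance of the original condition at $n/x\geq 2$. So $\varphi'$ is true.
\end{proof}

\subsection{Simulating a Machine}

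The next proof writes the successive configurations of a machine along a line and uses addition to compare them. This technique is classical \cite{js,lynch}. We give the details because our conditions have only universal quantifiers, and because the machine has to be supplied with the binary digits of $d$.

\begin{lemma}\label{lem:machine}
If $S\in\NTIME(2^{\ell/5})$, there is a line system that has a solution at $d\geq2$ if and only if $d\in S$.
\end{lemma}
\begin{proof}
Define $\langle1\rangle=\$$ and $\langle2u+\varepsilon\rangle=\varepsilon\langle u\rangle$ for $u\geq 1$ and $\varepsilon\in\{0,1\}$. This is binary notation read backwards, with the leading digit replaced by an end marker. A \emph{$d$-tape} is an infinite word over $\{0,1,\$\}$ that begins with $\langle d\rangle$. By the usual quadratic simulation, there are a constant $K$ and a deterministic machine $\calV$, with a single one-way infinite tape, such that:
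\begin{itemize}
\item if $\calV$ accepts some $d$-tape, then $d\in S$;
\item if $d\in S$, then $\calV$ accepts some $d$-tape within $Kd^{2/5}$ steps.
\end{itemize}
The machine reads the nondeterministic choices from the part of the tape after $\langle d\rangle$. It starts on the first cell in state $q_0$ and never moves off the left end.

Let $\Gamma$ consist of the tape symbols of $\calV$, the pairs of a state and a tape symbol, and a wall symbol $\#$. Let $\delta:\Gamma^3\to\Gamma$ give the next content of a cell from the contents of its left neighbour, itself and its right neighbour. A wall remains a wall, and a head that moves onto a wall disappears. Choose $d_0\geq2$ such that
\begin{equation}\label{eq:d0}
Kd^{2/5}+2\leq\lfloor\sqrt d\rfloor<\lfloor d/2\rfloor\qquad\text{for all }d\geq d_0.
\end{equation}

The system has predicates $D,W,H$, a colouring $\beta$ with values in $\{0,1,\$\}$, and a colouring $\tau$ with values in $\Gamma$. Fixed integers are written as sums of ones. For each $e\notin S$ with $2\leq e<d_0$, we include a condition with the equation $e=d$ and the formula $D(d)\wedge\neg D(d)$. All other conditions carry the inequality $d_0\leq d$, so the sizes below $d_0$ are handled correctly. In the following list, each formula is a separate condition, and $\varepsilon$ takes both values $0$ and $1$.
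\begin{enumerate}
\item[(L1)] $D(d)$. For $v=2u+\varepsilon$: \ $D(v)\rightarrow D(u)$.
\item[(L2)] $\beta(2)=\$$. For $v=2u+\varepsilon$: \ $D(v)\rightarrow\beta(v+1)=\varepsilon$.\\
For $v=2u+\varepsilon$ and $j\leq u$: \ $D(v)\rightarrow\beta(v+1+j)=\beta(u+j)$.
\item[(L3)] $W(2)$. For $d=2u+\varepsilon$: \ $\neg W(u)$.
\item[(L4)] For $d=2u+\varepsilon$, each of the following under the premise $W(w)\wedge\neg W(w+1)$:
\begin{gather*}
\tau(2)=\#,\qquad \tau(w+2)=\#,\qquad\tau(3)=(q_0,\varepsilon),\\
\tau(3+j)=\beta(u+j)\quad\text{for }j+2\leq w,\\
\tau(y+w+1)=\delta\big(\tau(y),\tau(y+1),\tau(y+2)\big).
\end{gather*}
\item[(L5)] $H(2)$. \ $\neg H(d)$. \ $H(y)\wedge\neg H(y+1)\rightarrow$ ``$\tau(y)$ contains the accepting state''.
\end{enumerate}
Let $d\geq d_0$, and put $u_i=\lfloor d/2^i\rfloor$ for those $i\geq0$ for which this is positive.

Suppose that there is a solution at $d$. By (L1), $D$ holds at every $u_i\geq2$. We claim that for $i\geq1$ the word $\beta(u_i+1)\cdots\beta(2u_i)$ begins with $\langle u_i\rangle$. For $u_i=1$ this is the first part of (L2). The rest of (L2) passes from $u=u_{i+1}$ to $v=u_i$, and the required instances exist because $v+1+u\leq2v\leq d$. This proves the claim.

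By (L3), some $w$ with $2\leq w<u_1$ satisfies $W(w)\wedge\neg W(w+1)$. By (L4) and the claim, positions $3,\ldots,w+1$ of $\tau$ hold the first $w-1$ cells of the initial configuration of $\calV$ on a $d$-tape, with a wall on each side. Now apply the last formula of (L4) inductively. Among the positions up to $d$, each position $2+kw$ holds a wall, and position $2+kw+j$, for $1\leq j<w$, holds cell $j$ after $k$ steps of the run between the walls. By (L5), the accepting state occurs in this run. A head that reaches a wall never reappears, so $\calV$ accepts the $d$-tape. Hence $d\in S$.

Conversely, let $d\in S$, and let $\theta$ be a $d$-tape accepted in $k\leq Kd^{2/5}$ steps. Let $D$ consist of the $u_i\geq2$. The intervals $\{u_i+1,\ldots,2u_i\}$, $i\geq1$, are disjoint. On the $i$th of them, let $\beta$ spell the $u_i$ symbols of $\theta$ that follow its first $i$ symbols. Elsewhere let $\beta$ be $0$. Then (L1) and (L2) hold, where we note that (L2) has no instance with $v=d$. Put $w=\lfloor\sqrt d\rfloor$ and $W=\{2,\ldots,w\}$, so that (L3) holds by \eqref{eq:d0}. The premise of (L4) is true for this $w$ only, and we use (L4) to define $\tau$. Since $k+1\leq w-1$, the head does not reach a wall before it accepts. The accepting state appears at a position $p\leq(k+1)w+1<d$, and $H=\{2,\ldots,p\}$ satisfies (L5).
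\end{proof}

\section{From Arithmetic to Vote Counts}\label{sec:clause}

A framework can restrict what each agent submits. It has no direct way to confine a constraint to the profiles in which, say, two groups of agents have the same size. In this section we force the voting functions to perform such tests themselves.

Let $V$ be a finite set of variables. The \emph{literals} are $v$ and $\bar v$ for $v\in V$. Under an assignment $\alpha\in\Lambda^V$, the literal $v$ is true if $\alpha(v)=1$, and $\bar v$ is true if $\alpha(v)=-1$. Neither is true if $\alpha(v)=0$. A \emph{clause} is a set of literals, written as a disjunction, and it is satisfied if one of them is true.

\begin{definition}[Clause system]
A \emph{clause system} on $V$ is a finite list of \emph{requirements} $(R,C)$, where $C$ is a clause and $R\subseteq\Lambda^V$ is a set of assignments that all satisfy $C$. A \emph{solution} at $n$ is a family of symmetric functions $f_v:\Lambda^n\to\Lambda$, with $f_v(l,\ldots,l)=l$ for all $l$, such that for every requirement $(R,C)$ and all $\alpha_1,\ldots,\alpha_n\in R$, the assignment
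\[
v\mapsto f_v(\alpha_1(v),\ldots,\alpha_n(v))
\]
satisfies $C$. A function is \emph{decisive} if it always returns one of its inputs, and returns $0$ only when all inputs are $0$. A solution is decisive if all its functions are.
\end{definition}

We will often use the decisive function $\pi$ that returns $1$ if some input is $1$, otherwise $-1$ if some input is $-1$, and otherwise $0$.

\begin{lemma}\label{lem:clause}
From a plane system $\Theta$ one can compute a clause system that has a decisive solution at every $n\in\Spec(\Theta)$, and no solution at any other $n$.
\end{lemma}
\begin{proof}
We specify a requirement by its clause and by a set of \emph{rows}, each giving values to the variables of the clause. The set $R$ consists of all assignments that extend a row. If $\xi$ is a quantity that depends on the row, then $\sum\xi$ is its sum over the rows of the $n$ agents. Each variable is introduced together with an \emph{intended} function, which is symmetric and decisive.

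\medskip\noindent\emph{Step 1: testing that a count is zero.}
A \emph{zero variable} $z$ comes with two private variables $z',z''$ and three requirements:
\[
\begin{array}{ll}
\bar z\vee z' & \text{on the rows with } z=z'\in\{1,-1\},\\
\bar z\vee z'' & \text{on the rows with } z=z''\in\{1,-1\},\\
\bar z'\vee\bar z''\vee z & \text{on the rows with } z',z''\in\{1,-1\}\text{ and }z=\min(z',z'').
\end{array}
\]
The intended function of all three variables is $\mathbf e\mapsto-\pi(-\mathbf e)$. On columns over $\{1,-1\}$ this is the minimum, so it meets the requirements.

Consider any solution, and a column over $\{1,-1\}$ with exactly $k\geq1$ entries $-1$. We claim that $f_z\neq1$ on this column. This is clear for $k=n$. Suppose that $f_z=1$ for some $k$ with $1\leq k<n$. By the first two requirements, $f_{z'}=f_{z''}=1$ on all such columns with $k$ entries $-1$. In the third requirement, let agents $1,\ldots,k$ be those with $z'=-1$, and agents $2,\ldots,k+1$ those with $z''=-1$. We get $f_z=1$ for $k+1$. Repeating this leads to $k=n$, a contradiction.

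Now let $\xi\in\{0,1\}$ depend on the row of some further requirement. Writing $\Zt[\xi]$ in its clause means that we create a fresh zero variable $z$, give it the value $1-2\xi$ in each row, and put the literal $z$ into the clause. We have shown:
\begin{itemize}
\item[(Z)] Under the intended functions, $\Zt[\xi]$ is true if $\sum\xi=0$. Under any solution, it is true only if $\sum\xi=0$.
\end{itemize}

\noindent\emph{Step 2: testing that two counts differ.}
A \emph{balance variable} $q$ comes with a private variable $q'$ and two requirements, each with one row for every $e\in\Lambda$:
\[
\begin{array}{ll}
\bar q\vee q'\vee\Zt[\,|e|\,] & \text{with } q=e,\ q'=e,\\
\bar q\vee\bar q'\vee\Zt[\,|e|\,] & \text{with } q=e,\ q'=-e.
\end{array}
\]
The intended function of $q$ and $q'$ returns $0$ on the zero column, $1$ on columns with positive sum, and $-1$ on all others. It meets both requirements. Indeed, on the zero column the zero tests are true. On any other column $\mathbf e$, either $\bar q$ is true, or $\mathbf e$ has positive sum, in which case $f_{q'}(\mathbf e)=1$ and $f_{q'}(-\mathbf e)=-1$.

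Consider any solution, and a column $\mathbf e$ with sum zero. We claim that $f_q(\mathbf e)\neq1$. This is clear for the zero column. Otherwise neither zero test is true, so $f_q(\mathbf e)=1$ would force $f_{q'}(\mathbf e)=1$ and $f_{q'}(-\mathbf e)=-1$. This contradicts symmetry, because $-\mathbf e$ is a reordering of $\mathbf e$.

For a row-dependent $e\in\Lambda$, let $\Nt[e]$ stand for $q_+\vee q_-$, where $q_+$ and $q_-$ are fresh balance variables with values $e$ and $-e$. Then:
\begin{itemize}
\item[(N)] Under the intended functions, $\Nt[e]$ is true if $\sum e\neq0$. Under any solution, it is true only if $\sum e\neq0$.
\end{itemize}

\noindent\emph{Step 3: translating the conditions.}
We first normalise $\Theta$. Give each occurrence of a predicate $P$ in a formula its own copy $P'$, and add the conditions $\neg P(x,y)\vee P'(x,y)$ and $\neg P'(x,y)\vee P(x,y)$. Then replace each original condition by several, one for each truth assignment to its atoms that falsifies its formula. The new formula is the disjunction that excludes this truth assignment. It contains all the atoms, so the instances do not change. We may thus assume that each formula is a non-empty disjunction of atoms and negated atoms with distinct predicates.

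Take one variable for each predicate $P$, also called $P$. For a condition with variables $x_1,\ldots,x_k$, form a requirement whose rows are indexed by the vectors $\xi\in\{0,1\}^k$ with
\[
\begin{array}{ll}
\xi_i=1&\text{for each equation }x_i=n,\\
\xi_i\leq\xi_l&\text{for each equation }x_i+x_j=x_l,\\
\xi_i\leq\xi_j&\text{for each atom }P(x_i,x_j).
\end{array}
\]
For an atom $P(x_i,x_j)$, the variable $P$ has the value $1$, $-1$ or $0$ according as $(\xi_i,\xi_j)$ is $(1,1)$, $(0,1)$ or $(0,0)$. The clause contains the literal $P$ for each unnegated atom and $\bar P$ for each negated atom. It also contains the tests
\[
\begin{array}{ll}
\Zt[\xi_i]&\text{for each }i\in[k],\\
\Zt[\xi_j-\xi_i]&\text{for each atom }P(x_i,x_j),\\
\Nt[\xi_l-\xi_i-\xi_j]&\text{for each equation }x_i+x_j=x_l.
\end{array}
\]
The restrictions on $\xi$ ensure that the tested quantities lie in the required ranges.

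Given a solution of $\Theta$ at $n$, define the intended function of $P$ as follows. On a column with $x\geq1$ entries $1$ and $y-x\geq1$ entries $-1$, it returns $1$ if $P(x,y)$ holds and $-1$ if not. On all other columns it agrees with $\pi$. Take $n$ rows of the requirement, and put $x_i=\sum\xi_i$. If no test is true, then $(x_1,\ldots,x_k)$ is an instance, by (Z) and (N). For each atom $P(x_i,x_j)$, the column of $P$ has $x_i$ entries $1$ and $x_j-x_i$ entries $-1$. Since the formula is true at this instance, the clause is satisfied.

So the intended functions meet all requirements. For $n=1$, where $\Theta$ always has a solution and all the functions are the identity, this says that every row satisfies its clause. Hence we have defined a clause system, and it has a decisive solution at every $n\in\Spec(\Theta)$.

Conversely, take any solution of the clause system at $n$. Let $P(x,y)$ hold if $f_P=1$ on the columns with $x$ entries $1$ and $y-x$ entries $-1$. Given an instance $(x_1,\ldots,x_k)$ of a condition, let agent $r$ have $\xi_i=1$ exactly when $r\leq x_i$. These vectors index rows, and $\sum\xi_i=x_i$. By (Z) and (N), no test is true. Hence one of the literals $P$ or $\bar P$ in the clause is true, and the corresponding disjunct of the formula holds. Thus $n\in\Spec(\Theta)$.
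\end{proof}

\section{From Vote Counts to Argumentation Frameworks}\label{sec:af}

Fix a clause system on $V$ with requirements $(R_\mu,C_\mu)$. We call the members of $T=\Lambda^V$ \emph{types}, and we want each type to be represented by a ballot. The difficulty is that ballots and outcomes are determined by the same graph. Every complete outcome extends to a preferred labelling, which an agent may then submit, so we cannot avoid ballots that represent no type. We make them harmless by means of an argument $g$. Every ballot without a type, apart from the one that decides nothing, will have to decide $g$, and a single such ballot will switch all the requirements off. If every agent leaves $g$ undecided, then so must the group, and the requirements stay in force.

\subsection{A Common Pattern}

Our frameworks have \emph{main} and \emph{auxiliary} arguments. The main arguments come in pairs: a pair $s_t,\bar s_t$ for each type $t$, and a pair $v,\bar v$ for each $v$ in a set of variables $V^+\supseteq V$. Each type \emph{pins} some of these variables to values in $\Lambda$. The auxiliary arguments are a \emph{lock} $\lambda_t$ for each type, some \emph{guards}, and some \emph{monitors}. Each guard and each monitor is specified by a set of main arguments, and there is always a guard with the set $\{s_t,\bar s_t\}$ for each $t$. The defeats are as follows.
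\begin{itemize}
\item The two members of a pair defeat each other, and $s_t$ defeats $s_u$ whenever $t\neq u$.
\item Every auxiliary argument defeats itself. The lock $\lambda_t$ is defeated by $\bar s_t$. A guard or monitor is defeated by the members of its set.
\item Every guard defeats every main argument.
\item If $t$ pins $v$ to $1$, then $s_t$ defeats $\bar v$. If $t$ pins $v$ to $-1$, then $s_t$ defeats $v$. If $t$ pins $v$ to $0$, then $\lambda_t$ defeats both $v$ and $\bar v$.
\end{itemize}
Representing literals by pairs and clauses by defeated arguments is standard \cite{dt}. Let $U$ be the labelling that is $\myundec$ everywhere. It is complete, since every argument has a defeater.

\begin{definition}[Regular labelling]
A labelling $L$ is \emph{regular} if:
\begin{enumerate}
\item[(R1)] $L(\bar a)=-L(a)$ for each pair $a,\bar a$;
\item[(R2)] the set of each guard has an $\myin$ member;
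\item[(R3)] at most one $s_t$ is $\myin$, and if $s_t$ is $\myin$, then every variable pinned by $t$ has its pinned value;
\item[(R4)] an auxiliary argument is $\myout$ if it has an $\myin$ defeater, and $\myundec$ otherwise.
\end{enumerate}
If $s_t$ is $\myin$, we say that $L$ \emph{has type} $t$. If no $s_t$ is $\myin$, we call $L$ \emph{untyped}.
\end{definition}

\begin{lemma}\label{lem:regular}
In a framework of this pattern, the complete labellings are $U$ and the regular labellings.
\end{lemma}
\begin{proof}
Let $L\neq U$ be complete. A self-defeating argument is never $\myin$, which gives (R4). By OUT-CR some argument is $\myin$, and it must be a main argument. So all guards are $\myout$, which gives (R2). Hence one of $s_t,\bar s_t$ is $\myin$ and the other is $\myout$, and at most one $s_t$ is $\myin$. The lock $\lambda_t$ is $\myundec$ if $L$ has type $t$, and $\myout$ otherwise.

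Now consider a variable $v$. If $L$ is untyped, or its type does not pin $v$, then all defeaters of $v$ and $\bar v$ outside the pair are $\myout$, and so $L(\bar v)=-L(v)$. If the type pins $v$ to $1$, then $\bar v$ is $\myout$, all defeaters of $v$ are $\myout$, and $v$ is $\myin$. The value $-1$ is symmetric. If the type pins $v$ to $0$, the undecided lock prevents both members from being $\myin$. Neither then has an $\myin$ defeater, so both are $\myundec$. This proves (R1) and (R3).

Conversely, let $L$ be regular. The conditions in $\CR$ hold at auxiliary arguments by (R4) and self-defeat. A main argument that is $\myout$ has an $\myin$ partner, and one that is $\myundec$ has an $\myundec$ partner. All guards are $\myout$. So the only defeaters of a main argument, other than its partner, that can fail to be $\myout$ are $s_t$ and $\lambda_t$, where $t$ is the type of $L$. By (R1)--(R3), the main arguments defeated by this $s_t$ are $\myout$, and those defeated by the undecided lock $\lambda_t$ are $\myundec$. Hence $L$ is complete.
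\end{proof}

\subsection{Preferred and Semi-Stable Semantics}

The framework $\AF_0$ follows the pattern, with these data.
\begin{itemize}
\item The variables are those of $V$, a variable $m_\mu$ for each requirement, and $g$.
\item Type $t$ pins each $v\in V$ to $t(v)$, and it pins $g$ to $0$. It pins $m_\mu$ to $-1$ if $t\in R_\mu$, and to $1$ otherwise.
\item The only guards are those with the sets $\{s_t,\bar s_t\}$.
\item There is a monitor $c_\mu$ with the set $C_\mu\cup\{m_\mu,g,\bar g\}$ for each requirement, and a monitor $r_t$ with the set $\{s_t\}$ for each type.
\end{itemize}
Since every variable is pinned, there is exactly one regular labelling $L_t$ of each type $t$.

\begin{lemma}\label{lem:pref}
In $\AF_0$, every $L_t$ is semi-stable. Every preferred labelling $L$ is regular, and if it is untyped, then $L(g)\neq0$.
\end{lemma}
\begin{proof}
By Lemma \ref{lem:regular}, $L_t$ is the only complete labelling in which $r_t$ is not $\myundec$. So its set of undecided arguments is minimal. The labelling $U$ is not preferred, because $L_t$ accepts $s_t$. If $L$ is regular and untyped with $L(g)=0$, make $g$ $\myin$, and make $\bar g$ and all $c_\mu$ $\myout$. The result is regular and has a strictly larger set of $\myin$ arguments, so $L$ is not preferred.
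\end{proof}

\subsection{Complete Semantics with Weakened Rationality}

When all complete labellings are ballots, we can no longer use maximality to make untyped ballots decide $g$. We must also deal with the ballot $U$. Change the data of $\AF_0$ as follows.
\begin{itemize}
\item Remove the monitors $r_t$.
\item Add a variable $h$, which no type pins. Add the argument $h$ to the set of every $c_\mu$.
\item For each type $t$ add a variable $b_t$, which $t$ pins to $0$ and no other type pins.
\item Add guards with the sets $\{h,\bar h\}$, \ $\{s_t,b_t,\bar b_t\}$ for each $t$, and $G=\bigcup_{t\in T}\{s_t,b_t\}$.
\end{itemize}
We obtain three frameworks by a final modification. Each is designed for the loss of one part of $\CR$, which we call its \emph{exempt} condition.
\begin{center}
\begin{tabular}{|c|l|l|l|}
\hline
 & Pinning of $g$ & Modification of the defeats & Exempt condition\\
\hline
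$\AF_1$ & to $0$ by every type & add $\bar g\rightharpoonup b_t$ for all $t$ & IN-CR2\\
$\AF_2$ & by no type & add $b_t\rightharpoonup\bar g$ for all $t$ & UNDEC-CR1\\
$\AF_3$ & to $0$ by every type & delete $\bar g\rightharpoonup g$ & UNDEC-CR2\\
\hline
\end{tabular}
\end{center}
Regularity is still defined by (R1)--(R4), and $U$ is still complete. In these frameworks, $L_t$ denotes the regular labelling of type $t$ with $L_t(g)=0$, $L_t(h)=-1$, and $L_t(b_u)=-1$ for all $u\neq t$.

\begin{lemma}\label{lem:weak}
The following hold in each of $\AF_1$, $\AF_2$ and $\AF_3$.
\begin{enumerate}
\item[(a)] A regular labelling $L$ with $L(g)\in\{0,1\}$ satisfies every condition in $\CR$, except possibly the exempt one. Every $L_t$ is complete.
\item[(b)] Every complete labelling $L\neq U$ is regular and has $L(g)\in\{0,1\}$. If it is untyped, then $L(g)=1$.
\end{enumerate}
\end{lemma}
\begin{proof}
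(a) By Lemma \ref{lem:regular}, $L$ is complete before the defeats are modified. In $\AF_1$, each $b_t$ gains a defeater that is not $\myin$. This can break only IN-CR2, and only if some $b_t$ is $\myin$. In $\AF_2$, the argument $\bar g$, which is not $\myin$, gains defeaters. This can break only UNDEC-CR1, and again only if some $b_t$ is $\myin$. In $\AF_3$, the argument $g$, which is not $\myout$, loses a defeater. This can break only UNDEC-CR2, and only if $L$ is untyped, since otherwise $g$ is defeated by an undecided lock. The labelling $L_t$ has a type and accepts no $b_u$, so it is complete in all three frameworks.

(b) The proof of Lemma \ref{lem:regular} still gives (R2) and (R4). It also gives (R1) and (R3) for every pair whose defeaters were not modified. If $L$ is untyped, then the guard with the set $G$ makes some $b_t$ $\myin$.

In $\AF_1$, the pair $g,\bar g$ is unmodified. If $L$ has a type, then $L(g)=0$. If not, then $\bar g$ defeats an $\myin$ argument, so $\bar g$ is $\myout$ and $L(g)=1$. In both cases, no defeater of $b_t$ or $\bar b_t$ outside their pair is $\myin$. Hence either member of this pair is $\myout$ exactly when the other is $\myin$, which is (R1). If $L$ has type $t$, the lock prevents both from being $\myin$, which gives (R3).

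In $\AF_2$, the defeaters of $g$ are $\bar g$ and the guards, so $L(g)=-L(\bar g)$. If $L$ has type $t$, then $b_t$ is $\myundec$, so $\bar g$ is not $\myin$. If $L$ is untyped, then some $b_t$ is $\myin$, so $\bar g$ is $\myout$.

In $\AF_3$, if $L$ has a type, the lock prevents $g$ and $\bar g$ from being $\myin$. Neither has an $\myin$ defeater, so both are $\myundec$. If $L$ is untyped, all defeaters of $g$ are $\myout$, so $g$ is $\myin$ and $\bar g$ is $\myout$.
\end{proof}

\subsection{Operators on the Four Frameworks}

We first show that an operator yields a solution. This direction uses only the ballots $L_t$ and two parts of $\CR$.

\begin{lemma}\label{lem:sound}
Let $i\in\{0,1,2,3\}$. Suppose that a map $F$ from $\{L_t:t\in T\}^n$ to labellings of $\AF_i$ satisfies Anonymity, Independence and Unanimity, and that its outcomes satisfy IN-CR1 and OUT-CR. Then the clause system has a solution at $n$.
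\end{lemma}
\begin{proof}
Let $v\in V$. Every $\mathbf e\in\Lambda^n$ is the column of $v$ in some profile, and the column of $\bar v$ is then $-\mathbf e$. Put $f_v(\mathbf e)=1$ if $F$ accepts $v$ on this profile, $f_v(\mathbf e)=-1$ if $F$ accepts $\bar v$, and $f_v(\mathbf e)=0$ otherwise. This is well defined by \emph{Independence} and IN-CR1. The function $f_v$ is symmetric by \emph{Anonymity}, and $f_v(l,\ldots,l)=l$ by \emph{Unanimity}.

Let $t_1,\ldots,t_n\in R_\mu$, and consider the profile $(L_{t_1},\ldots,L_{t_n})$. Each $t_j$ satisfies $C_\mu$, so all agents reject $c_\mu$. They all reject $m_\mu$, and also $h$ if it is present. They all leave $g$ and $\bar g$ undecided. The outcome agrees with these constant columns. By OUT-CR it accepts a defeater of $c_\mu$, which can only be a literal of $C_\mu$. So the functions $f_v$ meet the requirement.
\end{proof}

\begin{lemma}\label{lem:complete}
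Suppose that the clause system has a decisive solution at $n$. Then $\AF_0$ has an operator for $n$ agents that is good for $(\Pref,\CR)$ and satisfies Supportiveness. For $i\in\{1,2,3\}$, the framework $\AF_i$ has an operator for $n$ agents that is good for $(\Comp,Q)$, where $Q$ is $\CR$ without the exempt condition.
\end{lemma}
\begin{proof}
By Lemmas \ref{lem:pref} and \ref{lem:weak}, every ballot other than $U$ is regular, and it has a type or decides $g$. Such a ballot rejects every $c_\mu$. This is clear if it decides $g$. If it has type $t$, then either $t\in R_\mu$ and a literal of $C_\mu$ is $\myin$, or $m_\mu$ is $\myin$. Recall also that $U$ is not a ballot when $i=0$.

Let $\rho$ return the common value on a constant column, and $1$ on every other column. We aggregate each argument by the following function.
\begin{center}
\begin{tabular}{|l|c|c|c|c|c|}
\hline
Argument & $v\in V$ & $\bar s_t$, $m_\mu$, $g$ & $h$, $b_t$ & locks, guards, $c_\mu$ & $r_t$\\
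\hline
Function & $f_v$ & $\pi$ & $\rho$ & $\pi$ & $\max$\\
\hline
\end{tabular}
\end{center}
If the table assigns $f$ to one member of a pair, the other member uses $\mathbf e\mapsto-f(-\mathbf e)$. The resulting operator satisfies \emph{Anonymity}, \emph{Independence} and \emph{Unanimity}. For $i=0$ the function $\rho$ is not used, so \emph{Supportiveness} holds as well.

The profile $(U,\ldots,U)$ has the complete outcome $U$. Take any other profile, so that at least one ballot is regular, and let $L$ be its outcome. We show that $L$ is regular. Condition (R1) holds by construction. The column of $\bar s_t$ has the entry $0$ for $U$, the entry $-1$ for ballots of type $t$, and the entry $1$ for all other ballots. Therefore
\begin{equation}\label{eq:sel}
L(s_t)=\begin{cases}1&\text{if all regular ballots in the profile have type }t,\\-1&\text{otherwise.}\end{cases}
\end{equation}

\emph{Condition (R3).} By \eqref{eq:sel}, at most one $s_t$ is $\myin$. Suppose that $s_t$ is $\myin$ and that $t$ pins $v$ to $e$. The column of $v$ contains $e$, and its other entries are $e$ or $0$. A decisive function returns $e$ on such a column. The only variable pinned by $t$ that uses $\rho$ is $b_t$, and its column is constantly $0$.

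\emph{Condition (R2).} The sets $\{s_t,\bar s_t\}$ are covered by \eqref{eq:sel}. Let $i\geq1$. Regular ballots decide $h$, so $L(h)\neq0$. If $L(b_t)=0$, then every ballot leaves $b_t$ undecided. The guard with the set $\{s_t,b_t,\bar b_t\}$ then forces all regular ballots to have type $t$, so $L(s_t)=1$. It remains to consider $G$, and we may assume that $L$ is untyped. By \eqref{eq:sel}, the profile contains an untyped regular ballot, or it contains ballots of two types $t\neq u$. In the first case, that ballot accepts some $b_t$, so $L(b_t)=1$. In the second case, $b_t$ is undecided in the ballot of type $t$ and decided in the ballot of type $u$, so again $L(b_t)=1$.

\emph{Condition (R4).} No ballot accepts an auxiliary argument, so neither does $L$. All guards are $\myout$ in $L$, as (R2) requires. The lock $\lambda_t$ is $\myout$ in $L$ exactly when some ballot accepts $\bar s_t$, that is, exactly when $L(\bar s_t)=1$. For $i=0$, the monitor $r_t$ is $\myout$ exactly when all ballots have type $t$, that is, exactly when $L(s_t)=1$. Finally, $c_\mu$ is $\myout$ in $L$, and we must find an $\myin$ defeater.
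\begin{itemize}
\item If some ballot decides $g$, then $L$ accepts $g$ or $\bar g$.
\item If $U$ occurs in the profile, then $i\geq1$ and the column of $h$ is not constant, so $L$ accepts $h$.
\item Otherwise the ballots have types $t_1,\ldots,t_n$. If some $t_j\notin R_\mu$, then $L$ accepts $m_\mu$. If all $t_j\in R_\mu$, then $L$ accepts a literal of $C_\mu$, because the $f_v$ form a solution.
\end{itemize}

Thus $L$ is regular. For $i=0$ it is complete by Lemma \ref{lem:regular}. For $i\geq1$, the column of $g$ has entries in $\{0,1\}$ by Lemma \ref{lem:weak}(b). So $L(g)\in\{0,1\}$, and Lemma \ref{lem:weak}(a) applies.
\end{proof}

\section{The Spectra of Argumentation Frameworks}\label{sec:main}

We can now describe the spectra exactly. The answer is the same in all nine gap regimes.

\begin{theorem}\label{thm:exact}
Let $(\sigma,Q)$ be a gap regime. A set $S$ equals $\Spec_{\sigma,Q}(\AF)$ for some framework $\AF$ if and only if $S=\Spec(\Theta)$ for some plane system $\Theta$. The framework can be computed from $\Theta$. One framework serves for both $(\Pref,\CR)$ and $(\Semi,\CR)$, and its good operators can be chosen to satisfy Supportiveness.
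\end{theorem}
\begin{proof}
One direction is Lemma \ref{lem:upper}. For the other, apply Lemma \ref{lem:clause} to $\Theta$, and build the frameworks of Section \ref{sec:af}. If $\sigma$ is $\Pref$ or $\Semi$, take $\AF_0$. If $\sigma=\Comp$, then $Q$ omits at least one of IN-CR2, UNDEC-CR1 and UNDEC-CR2. In that case, take an $\AF_i$ whose exempt condition is not in $Q$.

If $n\in\Spec(\Theta)$, the clause system has a decisive solution, and Lemma \ref{lem:complete} gives a good operator. For $\sigma=\Semi$ we restrict it to semi-stable ballots. Conversely, suppose that a good operator for $n$ agents exists. Every $L_t$ is a ballot, by Lemma \ref{lem:pref} or Lemma \ref{lem:weak}, and $Q$ contains IN-CR1 and OUT-CR. By Lemma \ref{lem:sound} the clause system has a solution at $n$, so $n\in\Spec(\Theta)$.
\end{proof}

\begin{theorem}\label{thm:main}
In every gap regime the following hold.
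\begin{enumerate}
\item[(a)] Every non-empty divisor-closed set in $\NTIME(2^{\ell/5})$, and in particular every such set in $\mathrm{NP}$, is the spectrum of an argumentation framework.
\item[(b)] The spectrum of every argumentation framework is a non-empty divisor-closed set in $\mathrm{NE}$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $S$ be as in (a). Lemmas \ref{lem:machine} and \ref{lem:lift} give a plane system that has a solution at $n$ exactly when all divisors $d\geq2$ of $n$ lie in $S$. Since $S$ is divisor-closed and contains $1$, this is equivalent to $n\in S$. Now apply Theorem \ref{thm:exact}. Part (b) follows from Lemmas \ref{lem:upper} and \ref{lem:necessary}.
\end{proof}

\begin{example}
In every gap regime, each of the following sets is a spectrum: the primes together with $1$; the square-free numbers; the powers of two; the numbers with no divisor of the form $k^2+1$, $k\geq2$; and $[N]$ for any $N\geq1$. In the third case every odd group of three or more agents fails, although infinitely many even groups succeed.
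\end{example}

The impossibility theorems of \cite{abtr} all take effect with two or three agents. In the gap regimes, the first failure can come arbitrarily late, even relative to the size of the framework.

\begin{corollary}\label{cor:undecidable}
Fix a gap regime. It is undecidable, and in fact $\Pi^0_1$-complete, whether a given framework has a good operator for every number of agents. Moreover, there is no computable function $B$ such that every framework with $m$ arguments that lacks a good operator for some $n$ lacks one for some $n\leq B(m)$.
\end{corollary}
\begin{proof}
For given $\AF$ and $n$, existence can be decided by finite search, so the problem is in $\Pi^0_1$. For a Turing machine $\calM$, let $S_\calM$ consist of $1$ and all $n$ such that $\calM$ does not halt on the empty input within $\lfloor\log_2n\rfloor$ steps. This is an initial segment of the positive integers, and it contains all of them exactly when $\calM$ never halts. Direct simulation decides $S_\calM$ within a polynomial time bound that is computable from $\calM$. Hence we can compute the data used in Lemma \ref{lem:machine}, namely $\calV$, $K$, $d_0$ and the members of $S_\calM$ below $d_0$. By Lemma \ref{lem:lift} and Theorem \ref{thm:exact}, we can then compute a framework with spectrum $S_\calM$. This reduces non-halting to our problem. A computable bound $B$ would make the problem decidable.
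\end{proof}

\begin{corollary}\label{cor:nexp}
For every gap regime there is a fixed framework for which the following problem is $\mathrm{NEXP}$-complete: given $n$ in binary, decide whether a good operator for $n$ agents exists.
\end{corollary}
\begin{proof}
By padding, there is an NEXP-complete language $A\in\mathrm{NE}$ of non-empty binary words. We code words by integers none of which divides another, using a standard construction of such sets. Let $p_1<p_2<\cdots$ be the primes, and for $w=w_1\cdots w_k$ put
\[
\nu(w)=p_k\prod_{i=1}^kp_{k+2i-w_i}.
\]
This is computable in polynomial time. Suppose that $\nu(w')$ divides $\nu(w)$. Comparing least prime factors gives $|w'|\geq|w|$, and comparing numbers of prime factors gives $|w'|\leq|w|$. So the two numbers are equal, and $w'=w$.

Let $S$ be the set of $n$ such that $w\in A$ whenever $\nu(w)$ divides $n$. Then $S$ is divisor-closed and contains $1$, and $\nu(w)\in S$ if and only if $w\in A$. If $\nu(w)$ divides an $\ell$-bit number, then $|w|!\leq2^\ell$, so $|w|=o(\ell)$. We can therefore list all such $w$, and verify that they lie in $A$, in nondeterministic time $2^{o(\ell)}$. Thus $S$ is NEXP-complete, and it is a spectrum by Theorem \ref{thm:main}(a).
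\end{proof}

Table \ref{tab:summary} collects the regimes that we have settled.

\begin{table}[htbp]
\centering\small
\begin{tabular}{|l|l|l|}
\hline
\textbf{Ballots} & \textbf{Required of the outcome} & \textbf{Possible spectra}\\
\hline
Preferred & all five conditions & those of plane systems (Thm.~\ref{thm:exact})\\
\hline
Semi-stable & all five conditions & those of plane systems (Thm.~\ref{thm:exact})\\
\hline
Complete & IN-CR1, OUT-CR, at most two others & those of plane systems (Thm.~\ref{thm:exact})\\
\hline
Any of these & any conditions other than OUT-CR & only $\{1,2,3,\ldots\}$ (Prop.~\ref{prop:noout})\\
\hline
\end{tabular}
\caption{Group sizes that admit an anonymous, independent and unanimous operator.}\label{tab:summary}
\end{table}

\section{Discussion}\label{sec:discussion}

We have shown that, in the gap regimes, the numbers of agents for which aggregation is possible can encode nondeterministic computations. The closest work is that of Awad, Booth, Tohm\'e and Rahwan \cite{abtr}, from which we took the postulates, the five parts of \emph{Collective Rationality}, and the idea of restricting the ballots while asking only for a complete outcome. They also give graph conditions under which plurality voting is collectively rational, and they remark on the difficulty of weakening them. Corollary \ref{cor:undecidable} does not concern plurality voting itself. It shows that their programme cannot be completed for the class of all good operators: in a gap regime, every decidable condition that guarantees a good operator for all group sizes misses some framework that has one for all group sizes.

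Caminada and Pigozzi \cite{cp} and Booth, Awad and Rahwan \cite{bar} obtain rational outcomes on all frameworks by giving up \emph{Independence}. General impossibility theorems that retain it, such as those of Dokow and Holzman \cite{dh1,dh2} and the recent one of Dietrich and List \cite{dl}, apply one standard of consistency to both the agents and the group. Simple arithmetic conditions on group size are familiar in social choice. Examples are the odd groups needed by parity rules \cite{dh1} and Moulin's condition for anonymous and neutral choice without ties \cite{moulin}. Endriss \cite{endriss} studies binary judgment aggregation with separate constraints on ballots and outcomes, and characterises when the majority rule works. We know of no earlier result in judgment aggregation that allows the set of feasible group sizes to be prescribed with the freedom of Theorem \ref{thm:main}.

Technically, the nearest results come from promise constraint satisfaction, where anonymous voting functions appear as symmetric polymorphisms. A template has these in all arities exactly when the basic linear programming relaxation solves it \cite{bbko}. Larrauri \cite{larrauri} proved that this property is undecidable, even when the left-hand structure is Boolean, by interpreting tiling problems in tuples of weights. Corollary \ref{cor:undecidable} is an analogue of that theorem, and the idea of encoding a computation in such tuples is already present there. Our results go further in two respects. First, the right-hand structures in \cite{larrauri} can be large, whereas here each argument has three labels, unanimity is imposed, and both constraints must come from a single graph. Second, we determine the exact set of arities, which is the purpose of Lemma \ref{lem:lift}.

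The second point carries over to templates. Given a clause system, let both structures have the domain $V\times\Lambda$, with the sets $\{v\}\times\Lambda$ and all singletons as unary relations. For each requirement $(R,C)$, interpret a $|V|$-ary relation by $R$ on the left, and by the assignments satisfying $C$ on the right. This template has a symmetric polymorphism of arity $n$ exactly when the clause system has a solution at $n$. So every set in Theorem \ref{thm:main}(a) is also the set of arities of the symmetric polymorphisms of a finite template.

The word ``spectrum'' is borrowed from finite model theory, where Jones and Selman \cite{js} showed that the sets of sizes of finite models of first-order sentences are exactly the sets in NE. The use of self-defeating arguments to control the semi-stable labellings, as with our monitors $r_t$, is known from translations between semantics \cite{dw}.

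Our results have several limits. They rely on the gap between ballots and outcomes, and we prove no analogue of Theorem \ref{thm:main}(a) for complete ballots with full \emph{Collective Rationality}, or for stable ballots. The frameworks are large and contain self-defeating arguments. The impossibility direction uses profiles that may contain ties. The operators use different functions for different arguments, and we do not claim that they are monotone or, for complete ballots, supportive. Finally, we have not determined whether every non-empty divisor-closed set in NE is a spectrum. By Theorem \ref{thm:exact}, this is now a question about plane systems alone.

\begin{thebibliography}{99}

\bibitem{abtr} E.~Awad, R.~Booth, F.~Tohm\'e and I.~Rahwan. Judgement aggregation in multi-agent argumentation. \emph{Journal of Logic and Computation}, 27(1):227--259, 2017. Numbering follows arXiv:1405.6509.

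\bibitem{bbko} L.~Barto, J.~Bul\'in, A.~Krokhin and J.~Opr\v{s}al. Algebraic approach to promise constraint satisfaction. \emph{Journal of the ACM}, 68(4), 2021.

\bibitem{bar} R.~Booth, E.~Awad and I.~Rahwan. Interval methods for judgment aggregation in argumentation. In \emph{Proceedings of KR}, 2014.

\bibitem{cg} M.~Caminada and D.~Gabbay. A logical account of formal argumentation. \emph{Studia Logica}, 93:109--145, 2009.

\bibitem{cp} M.~Caminada and G.~Pigozzi. On judgment aggregation in abstract argumentation. \emph{Autonomous Agents and Multi-Agent Systems}, 22(1):64--102, 2011.

\bibitem{dl} F.~Dietrich and C.~List. Collective intelligence through aggregation. \emph{Philosophical Transactions of the Royal Society B}, 381(1948):20240454, 2026.

\bibitem{dt} Y.~Dimopoulos and A.~Torres. Graph theoretical structures in logic programs and default theories. \emph{Theoretical Computer Science}, 170:209--244, 1996.

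\bibitem{dh1} E.~Dokow and R.~Holzman. Aggregation of binary evaluations. \emph{Journal of Economic Theory}, 145:495--511, 2010.

\bibitem{dh2} E.~Dokow and R.~Holzman. Aggregation of non-binary evaluations. \emph{Advances in Applied Mathematics}, 45:487--504, 2010.

\bibitem{dung} P.~M.~Dung. On the acceptability of arguments and its fundamental role in nonmonotonic reasoning, logic programming and $n$-person games. \emph{Artificial Intelligence}, 77(2):321--357, 1995.

\bibitem{dw} W.~Dvo\v{r}\'ak and S.~Woltran. On the intertranslatability of argumentation semantics. \emph{Journal of Artificial Intelligence Research}, 41:445--475, 2011.

\bibitem{endriss} U.~Endriss. Judgment aggregation with rationality and feasibility constraints. In \emph{Proceedings of AAMAS}, pages 946--954, 2018.

\bibitem{js} N.~D.~Jones and A.~L.~Selman. Turing machines and the spectra of first-order formulas. \emph{Journal of Symbolic Logic}, 39(1):139--150, 1974.

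\bibitem{larrauri} A.~Larrauri. Ineffectiveness for search and undecidability of PCSP meta-problems. arXiv:2504.04639, 2025.

\bibitem{lynch} J.~F.~Lynch. Complexity classes and theories of finite models. \emph{Mathematical Systems Theory}, 15:127--144, 1982.

\bibitem{moulin} H.~Moulin. \emph{The Strategy of Social Choice}. North-Holland, 1983.

\bibitem{rt} I.~Rahwan and F.~Tohm\'e. Collective argument evaluation as judgement aggregation. In \emph{Proceedings of AAMAS}, 2010.

\end{thebibliography}

\end{document}
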